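# The modulus of totally tight Chvátal–Gomory cuts

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $x^*$ satisfy an integer system $Ax\le b$ in $n$ variables. A Chvátal–Gomory cut is *totally tight* if it is derived from inequalities that are tight at $x^*$, and it has *modulus* $k$ if its multipliers are multiples of $1/k$. Letchford showed how to find a totally tight cut in polynomial time, if one exists, when the modulus is left free. We show how little control over the modulus can be added. For the subtour relaxation of the travelling salesman problem on a node set $V$, modulus at most $3^{|V|}$ can be attained in polynomial time, but for some $c>0$, coming within a factor $2^{c|V|}$ of the least modulus is equivalent to factoring integers. For systems given by a polynomial-time separation routine, the problem remains polynomial with a free modulus but is NP-hard for every fixed modulus. If such a system has coefficients $0,\pm1$, then modulus at most $(\sqrt n)^n$ can be attained, and it is NP-hard to tell whether the least modulus is $2$ or at least $(\sqrt n/8)^n$.

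*Keywords:* Integer programming; Chvátal–Gomory cuts; Mod-$k$ cuts; Separation; Travelling salesman problem; Factoring

## 1. Introduction

Let $P:=\{x\in\mathbb R^n: Ax\le b\}$, where $A$ and $b$ are integral. Each vector $\lambda\ge0$ for which $\lambda^TA$ is integral and $\lambda^Tb$ is not gives a *Chvátal–Gomory cut*

$$(\lambda^TA)x\le\lfloor\lambda^Tb\rfloor .$$

It is a *mod-$k$ cut*, and has *modulus* $k$, if all multipliers lie in $\{0,1/k,\dots,(k-1)/k\}$. It is *totally tight* (TT) at a rational point $x^*\in P$ if only inequalities tight at $x^*$ have positive multipliers. A TT cut is always violated by $x^*$. Throughout, finding a cut includes finding its modulus and its nonzero multipliers.

It is NP-hard to find a violated Chvátal–Gomory cut [10], or a violated mod-2 cut [6,17]. The picture has been much brighter for TT cuts, where two problems have been studied.

*The prescribed modulus problem* (TT-mod-$k$-SEP): Given $x^*\in P$, find a TT mod-$k$ cut or report that there is none.

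*The free modulus problem* (TT-SEP): Given $x^*\in P$, find a TT cut of any modulus or report that there is none.

Caprara, Fischetti and Letchford [7] solved the first problem in polynomial time for explicit systems. They also solved it for the subtour relaxation of the travelling salesman problem (TSP), which has exponentially many inequalities. Letchford [16] solved the second problem using the Hermite normal form.

One would like an algorithm that needs no modulus in advance and still returns a small one. Write $\mu$ for the least modulus of a TT cut at $x^*$, with $\mu=\infty$ if there is no such cut.

*The least modulus problem* (MIN-MOD): Given $x^*\in P$ with $\mu<\infty$, find a TT cut of modulus $\mu$.

Section 2 collects the upper bounds that follow from the method of [16]. In particular, TT-SEP needs only a separation routine for $Ax\le b$. The remaining sections contain our lower bounds. We know of no earlier hardness result for TT-mod-$k$-SEP or MIN-MOD.

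In Section 3 we construct, for each odd $N\ge3$, a vertex of the subtour polytope on $O(\log N)$ nodes at which $\mu$ is the least prime factor of $N$. It follows that MIN-MOD for the TSP is equivalent to factoring, even if an exponential error is allowed.

In Section 4 we show that TT-mod-$k$-SEP is NP-hard, for every fixed $k\ge2$, for a classical family of inequalities that is separated by sorting. So the result of [16] extends to all efficiently separable systems, while that of [7] does not unless P = NP.

In Section 5 we show that, for such systems with coefficients $0,\pm1$, the bound $(\sqrt n)^n$ on the modulus is nearly the best that can be guaranteed. Unless P = NP, no polynomial-time algorithm always gets below $(\sqrt n/8)^n$, even when a TT mod-2 cut exists.

## 2. Bounding the modulus

The arguments in this section are routine. As in [16], the starting point is the integer Farkas lemma.

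**Theorem 1** ([9]; see [20, Chapters 4 and 5]). *For integral $R$ and $r$, either $Rx=r$ has an integer solution, or there is a rational $y$ with $y^TR$ integral and $y^Tr\notin\mathbb Z$, but not both. Whichever exists can be found in polynomial time.*

Let $A'x\le b'$ consist of the inequalities tight at $x^*$, and let $D$ be the least common denominator of the entries of $x^*$.

**Lemma 1.** *A TT mod-$k$ cut exists if and only if*

$$A'x\equiv b'\pmod k \tag{1}$$

*has no integer solution. Given $A'$, $b'$ and $k$, such a cut can be found in polynomial time if it exists. If $\mu<\infty$, then $\mu$ is a power of a prime dividing $D$.*

**Proof.** Apply Theorem 1 to $A'x+kz=b'$. This system has no integer solution exactly when there is a $y$ such that $y^TA'$ and $ky$ are integral and $y^Tb'$ is not. The fractional parts of such a $y$ are the multipliers of a TT mod-$k$ cut. Conversely, the multipliers of such a cut form such a $y$.

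By the Chinese remainder theorem, the least $k$ for which (1) is unsolvable is a prime power. If $D$ has an inverse $\bar D$ modulo $k$, then the integer vector $\bar DDx^*$ solves (1). □

In particular, the factorization of $k$, which [16] mentions as a requirement for TT-mod-$k$-SEP, is not needed for that problem.

**Lemma 2.** *Suppose that the integer system $Rx=r$ has a real solution but no integer solution. In polynomial time one can find a nonzero minor $\pm\delta$ of $R$ such that the system has no solution modulo $\delta$.*

**Proof.** Discard dependent rows, and take $y$ from Theorem 1. Let $\pm\delta$ be the determinant of a nonsingular submatrix that uses all remaining rows. By Cramer's rule, $\delta y$ is integral. If $Rx=r+\delta z$ held with $x$ and $z$ integral, then $y^Tr=y^TRx-\delta y^Tz$ would be an integer. □

Call a class of systems *separable* if each system comes with a bound $U$ on the absolute values of its coefficients and with a polynomial-time separation routine. Given a rational point, the routine returns a violated member of the system or confirms that there is none. We count $n$ and $\log U$ in the input size. The next proof is a standard oracle argument (cf. [12]).

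**Theorem 2.** *For separable systems, TT-SEP can be solved in polynomial time. If $A$ has entries $0,\pm1$, the cut returned has modulus at most $(\sqrt n)^n$.*

**Proof.** Maintain a linearly independent set $R$ of tight rows, initially empty. For each $d$ in a basis of the null space of $R$, call the routine on $x^*\pm d/(DU\|d\|_1)$. Inequalities that are not tight at $x^*$ have slack at least $1/D$, so these points satisfy them. Hence any row returned is tight and independent of $R$. We add it to $R$ and repeat.

If no row is returned, every tight row is orthogonal to every $d$, so $R$ spans the tight rows. The corresponding equations $Rx=r$ are then equivalent to $A'x=b'$. If they have an integer solution, there is no TT cut. Otherwise Lemmas 2 and 1, applied to these rows, give a TT cut whose modulus is the absolute value of a minor of $A$. Hadamard's inequality gives the bound. □

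## 3. Minimizing the modulus for the TSP

The subtour relaxation has a variable $x_e$ for each edge of the complete graph on $V$. Its constraints are

$$x(\delta(v))=2\quad(v\in V),\qquad x(E(S))\le|S|-1\quad(2\le|S|<|V|),\qquad x\ge0,$$

where each equation counts as two inequalities. Here $E(S)$ is the set of edges inside $S$ and $\delta(S)$ is the set of edges leaving $S$. Given the degree equations, the constraint for $S$ is equivalent to $x(\delta(S))\ge2$. Tight sets therefore correspond to minimum cuts, and all of them can be listed in polynomial time [18].

**Lemma 3.** *At any point of the subtour polytope with $\mu<\infty$, a TT cut of modulus at most $3^{|V|}$ can be found in polynomial time.*

**Proof.** Use the tight constraints $x_e\ge0$ to delete the edges outside the support of $x^*$. By the degree equations, it suffices to consider tight sets that avoid a fixed node. Let $\mathcal L$ be a maximal laminar family of such sets. By the standard uncrossing lemma [15, Section 4.1], the incidence vectors of the sets $E(S)$ with $S\in\mathcal L$ span those of all these tight sets.

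Let $Rx=r$ consist of the degree equations and, for each $S\in\mathcal L$, the equation of $S$ minus the equations of its children in $\mathcal L$. These are integer combinations of the tight equations, and over the reals they imply all of them. So $Rx=r$ has no integer solution.

The matrix $R$ has entries $0$ and $1$, at most $2|V|$ rows, and at most three ones per column. By Hadamard's inequality its minors are at most $3^{|V|}$ in absolute value. Lemma 2 gives a $k\le3^{|V|}$ for which (1) is unsolvable, and Lemma 1 gives the cut. □

Vertices of the subtour polytope with large denominators are known. Boyd and Pulleyblank [5] showed that the denominators are unbounded, and Pritchard [19] obtained exponentially large Fibonacci numbers. For our purpose a large denominator is not enough, since it may have a small prime factor. We need to prescribe it.

**Theorem 3.** *Given an odd integer $N\ge3$, one can construct in polynomial time a vertex $x^*$ of the subtour polytope on $O(\log N)$ nodes at which a TT mod-$k$ cut exists if and only if $\gcd(k,N)>1$.*

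**Proof.** We first encode $N$ in set partitioning equations, and then embed these in the subtour relaxation.

*The equations.* Put $H:=(N-1)/2$. Each variable $y_j$ will have a *label* in $\{1,\dots,H\}$, and $y_j^*$ will be its label divided by $N$. Thus $0<y_j^*<1/2$.

Start with a variable $y_0$ of label $1$. Introduce further variables by *definitions* $y_j=y_i$ or $y_j=y_i+y_{i'}$, where $i\ne i'$ are earlier indices, and let the labels obey the same relations. By repeated doubling and adding $y_0$, we obtain with $O(\log N)$ definitions two new variables $y_f$ and $y_g$ of label $H$. Add one more variable $y_h$ of label $H$.

For each definition, say of a variable $y_j$ with label $t$, add a variable $y_u$ of label $H+1-t$ and the two equations

$$y_j+y_u+y_h=1,\qquad y_i+y_{i'}+y_u+y_h=1,$$

omitting $y_{i'}$ if the definition has only one term. Finally, add

$$y_0+y_f+y_g=1,\qquad y_0+y_f+y_h=1 .$$

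The vector $y^*$ satisfies these equations. Each equation contains three or four distinct variables, and each variable occurs in some equation.

Subtracting the two equations of a definition recovers that definition. Hence $Ny_0=1$ is an integer combination of the equations. Also $y_0$ determines all other variables, so $y^*$ is the only real solution.

*The point $x^*$.* Form one *group* for each equation, consisting of its variables, and one further group, the *hub*, consisting of all variables. For each group and each variable $y_j$ in it, create two new nodes joined by an edge of value $1-y_j^*$. Call this edge a *slot* of $y_j$. Then add the following edges.

- Join the slots of each group into a cycle, called a *ring*, by edges of value $1$.
- Join the slots of each variable $y_j$ into a cycle $Z_j$ by edges of value $y_j^*$.

Each variable has at least two slots, all in different rings, so edges of the second kind run between different rings. All other edges have value $0$. This defines $x^*$ on $O(\log N)$ nodes. Every node meets edges of values $1$, $1-y_j^*$ and $y_j^*$ for some $j$, so the degree equations hold.

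*Feasibility.* Let $\emptyset\ne W\subsetneq V$. We show that $x^*(\delta(W))\ge2$. If an edge of value $1$ leaves $W$, adding its outer end to $W$ does not increase the value of the cut. Repeat this until either one node remains outside, when the value is $2$, or no edge of value $1$ is cut. In the latter situation there are two cases.

Suppose that $W$ splits a ring. Then it cuts two slots of that ring, belonging to different variables $y_i$ and $y_j$. The cycle $Z_j$ has a second cut edge, whose value is at least $y_j^*$ because $y_j^*<1/2$. So $Z_j$ contributes at least $1$ to the cut. The same holds for $Z_i$, which is disjoint from $Z_j$.

Otherwise $W$ is a union of rings, and it separates the hub from the ring of some equation. For each $y_j$ in that equation, $Z_j$ is cut at least twice and contributes at least $2y_j^*$. These contributions add up to at least $2$.

*The tight constraints.* These include the degree equations, $x_e\ge0$ for edges of value $0$, and $x_e\le1$ for edges of value $1$. They also include the subtour constraint on the node set $S$ of each ring other than the hub, since $x^*(E(S))=|S|-\sum_j y_j^*=|S|-1$, where the sum is over the group.

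Take any solution of these constraints as equations, either over $\mathbb R$ or modulo $k$. Consecutive edges of $Z_j$ sum to $1$. So for some $y_j$, its slots have value $1-y_j$ and its other edges have value $y_j$. The ring equations say that $y$ solves the set partitioning equations.

Over $\mathbb R$ this gives $y=y^*$, so $x^*$ is a vertex. Modulo $k$ it gives $Ny_0\equiv1$, so (1) is unsolvable when $\gcd(k,N)>1$. When $\gcd(k,N)=1$, system (1) is solvable as in the proof of Lemma 1, since $D=N$. □

**Theorem 4.** *For the subtour relaxation on at most $\nu$ nodes, the largest finite value of $\mu$ is $2^{\Theta(\nu)}$. Moreover, there is a constant $c>0$ such that the following problems are equivalent under polynomial-time Turing reductions:*

(a) *factoring integers;*

(b) *MIN-MOD for the subtour relaxation;*

(c) *finding a TT cut of modulus at most $2^{c|V|}\mu$ at a given fractional vertex of the subtour polytope.*

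**Proof.** In Theorem 3, $\mu$ is the least prime factor of $N$. Taking $N$ prime gives the lower bound in the first claim, and Lemma 3 gives the upper bound.

To reduce (b) to (a), list the tight constraints and factor $D$. Then apply Lemma 1 to every prime power $p^e\le3^{|V|}$ with $p\mid D$. Clearly (c) reduces to (b).

To reduce (a) to (c), choose $c$ so that $2^{c|V|}\le N^{1/3}$ in Theorem 3. If $N$ is odd and composite, then $\mu\le\sqrt N$, so the modulus $k$ returned is less than $N$. Since $\gcd(k,N)>1$, this gcd is a proper factor of $N$. If no proper factor appears, $N$ is prime. □

MIN-MOD for explicit systems is also equivalent to factoring. In one direction, use Lemma 2 to bound the prime powers to be tested. In the other, use the set partitioning equations above, written as inequalities, at the point $y^*$.

## 4. Prescribing the modulus

The proof of Theorem 2 needs only the linear space spanned by the tight rows. Condition (1) depends on the lattice that they generate, and a separation routine need not reveal this lattice.

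Let $f$ be an integer-valued submodular function on the subsets of $\{1,\dots,n\}$, with $f(\emptyset)=0$. Each ordering of the ground set gives an *extended polymatroid inequality* $\pi^Tx\le z$. Here $\pi_j=f(S_j\cup\{j\})-f(S_j)$, and $S_j$ is the set of elements preceding $j$. These inequalities are the standard way to model $z\ge f(x)$ for binary $x$. A most violated one is found by sorting the entries of $x$ [3,8].

**Theorem 5.** *For every fixed $k\ge2$, TT-mod-$k$-SEP is NP-hard for separable systems. This holds for systems consisting of the bounds $0\le x\le1$, the inequality $x_1+\dots+x_k\le1$, and the extended polymatroid inequalities of a function $f(S)=g(\sum_{j\in S}a_j)$, where $g$ is concave with at most four linear pieces and the $a_j$ are positive integers written in binary.*

**Proof.** We reduce from SUBSET SUM [11], with positive integers $a_{k+1},\dots,a_n$ and target $T\ge1$. Put $a_1=\dots=a_k:=T+1$. For integers $t\ge0$, let

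$$g(t):=k\min\{t,T\}\quad(t\ne T),\qquad g(T):=kT-1 .$$

The successive increments of $g$ are $k,\dots,k,k-1,1,0,0,\dots$. So $g$ is concave and $f$ is submodular. Take $x_j^*=1/k$ for all $j$, and $z^*=T$. The entries of each $\pi$ sum to $kT$, so every inequality other than the bounds is tight.

If no subset sums to $T$, all entries of all vectors $\pi$ are divisible by $k$. Then $x=e_1$, $z=0$ solves (1), and there is no TT mod-$k$ cut.

Suppose that $S$ sums to $T$. Then $S$ contains none of $1,\dots,k$. For $i\le k$, let $\pi^i$ come from an ordering that starts with $S$, in a fixed order, and continues with $i$. Element $i$ has coefficient $1$ and all later elements have coefficient $0$. Hence $\pi^i-\pi^1=e_i-e_1$. So (1) implies $x_1\equiv\dots\equiv x_k$, and then $kx_1\equiv1\pmod k$, which is impossible. By Lemma 1 a TT mod-$k$ cut exists. □

## 5. Approximating the modulus

We now match the bound of Theorem 2. Throughout this section, $q$ is a sufficiently large integer and

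$$\nu:=2^q,\qquad K:=2^{\nu(q-5)/2}.$$

All constructions take time polynomial in $\nu$, and $\mathbf 1$ denotes an all-ones vector.

The first lemma is a variant of a construction of Håstad [13], developed by Alon and Vũ [2]. Allowing all three entries $0,\pm1$ makes the proof short, so we include it.

**Lemma 4.** *One can construct a $(\nu-1)\times\nu$ matrix $M$ with entries $0,\pm1$ whose null space is spanned by an integer vector $w$ with greatest common divisor $1$ and $\|w\|_1\ge K$.*

**Proof.** Index the columns by $\zeta\in\{-1,1\}^q$. The vectors $\chi_S(\zeta):=\prod_{j\in S}\zeta_j$, for $S\subseteq\{1,\dots,q\}$, form a basis of $\mathbb R^\nu$. List the sets as $S_1=\emptyset,S_2,\dots,S_\nu$ in order of nondecreasing size, and let $t$ be the first index with $|S_t|=5$. The rows of $M$ are $\chi_{S_i}$ for $i<t$, and

$$\tfrac12(\chi_\emptyset+\chi_{S_{i-1}})-2^{-|S_i|}\sum_{S\subseteq S_i}\chi_S\qquad\text{for } i>t .$$

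The second term equals $\prod_{j\in S_i}(1+\zeta_j)/2$. So each of the latter rows is a difference of two 0–1 vectors.

Put $\omega_i:=\chi_{S_i}^Tw$. Then $Mw=0$ says that $\omega_i=0$ for $i<t$ and

$$\omega_i=2^{|S_i|-1}\omega_{i-1}-\sum_{j:\,S_j\subsetneq S_i}\omega_j\qquad\text{for } i>t. \tag{2}$$

The null space is therefore a line, parametrized by $\omega_t$. Let $w$ be its integer generator with greatest common divisor $1$ and $\omega_t>0$. Then $\omega_t\ge1$.

We claim that $\omega_i\ge2^{|S_i|-2}\omega_{i-1}$ for all $i>t$. If this holds for smaller indices, then $0\le\omega_j\le\omega_{i-1}/8$ for all $j<i-1$. With $s:=|S_i|\ge5$, equation (2) gives

$$\omega_i\ge(2^{s-1}-1-2^{s-3})\,\omega_{i-1}\ge2^{s-2}\omega_{i-1},$$

which proves the claim. Since $\sum_i|S_i|=\nu q/2$ and $t=O(q^4)$,

$$\log_2\|w\|_1\ge\log_2\omega_\nu\ge\sum_{i>t}(|S_i|-2)\ge\nu(q/2-2)-3t\ge\log_2K.\qquad\square$$

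As in Section 3, size alone is not enough. We need an exact power of two, and we obtain it by rounding multipliers.

**Lemma 5.** *One can construct a nonsingular matrix $B$ of order $r=\nu+4q+2$, with entries $0,\pm1$, such that the solution $\bar w$ of $B\bar w=e_1$ is integral and has $\bar w_r=K$.*

**Proof.** Take $M$ and $w$ from Lemma 4, and an integer vector $a$ with $a^Tw=1$. For $L\in\{1,K\}$, put $d:=(L/\|w\|_1)\operatorname{sign}(w)$. Then $\|d\|_\infty\le1$ and $d^Tw=L$. The vector $La-d$ is orthogonal to $w$, so it equals $M^T\lambda$ for some $\lambda$. Now

$$c:=La-M^T\lfloor\lambda\rfloor=d+M^T(\lambda-\lfloor\lambda\rfloor)$$

is an integer vector with $c^Tw=L$ and $\|c\|_\infty\le\nu$.

Write $c=\sum_{l=0}^q2^lc^l$, where each $c^l$ has entries $0,\pm1$. The equations

$$t_q=(c^q)^Tx,\qquad t_l'=t_l,\qquad t_{l-1}=t_l+t_l'+(c^{l-1})^Tx\qquad(l=1,\dots,q)$$

define $2q+1$ new variables as integer linear functions of $x$, with $t_0=c^Tx$.

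Take these equations for both values of $L$, with separate new variables. Add $Mx=0$, and add the equation $t_0=1$ for $L=1$. This square system has a unique solution, in which $x=w$. The solution is integral, and the variable $t_0$ for $L=K$ has value $K$. Reordering the rows and columns gives $B$. □

**Lemma 6.** *One can construct a nonsingular matrix $C$ of order $\nu+O(q)$, with entries $0,\pm1$, and a vector $v$ of odd integers, such that $Cv\equiv0\pmod{2K}$ and one row of $C$ is $(e_1-e_2)^T$.*

**Proof.** We write rows as linear forms. Take variables $u_l,u_l',u_l''$ for $l=0,\dots,q$, and let $v$ have the entry $3^l$ in each of these three positions. Take the rows $u_l-u_l'$ and $u_l-u_l''$ for all $l$, and $u_l-u_{l-1}-u_{l-1}'-u_{l-1}''$ for $l\ge1$. The variables $u_0$ and $u_0'$ are numbered $1$ and $2$.

Take $r$ further variables $s$, on which $v$ equals $2\bar w+\mathbf 1$. The entries of $\gamma:=B(2\bar w+\mathbf 1)=2e_1+B\mathbf 1$ are at most $r+2\le3^q$ in absolute value. So we can write $\gamma_i=\sum_{l=0}^q\gamma_{il}3^l$ with $\gamma_{il}\in\{0,\pm1\}$. Add the rows $(Bs)_i-\sum_l\gamma_{il}u_l$ for $i=1,\dots,r$.

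There is now one row fewer than there are variables. All rows vanish at $v$, and on their null space $u_0$ determines every variable. Hence $v$ spans this null space. The last row is $s_r-u_0$, whose value at $v$ is $2K\ne0$. □

**Theorem 6.** *For separable systems in $n$ variables in which $A$ has entries $0,\pm1$, it is NP-hard to distinguish*

$$\mu=2\qquad\text{from}\qquad(\sqrt n/8)^n\le\mu<\infty .$$

*This holds even when $x^*=\frac12\mathbf 1$, the polytope $P\subseteq[0,1]^n$ is full-dimensional and is given as the projection of an explicit polyhedron, and every inequality other than the bounds $0\le x\le1$ defines a facet of $P$.*

**Proof.** We reduce from SATISFIABILITY [11]. Let $\varphi$ be a formula in conjunctive normal form with $\ell$ variables, in which no clause mentions a variable twice. By adding variables, we may assume that $\ell$ is large and even, and that each of the first two variables forms a clause on its own. Let $\nu$ be the least power of two with $\nu\ge\ell^2$, and take $C$ and $v$ from Lemma 6.

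*The system.* Since $v$ is odd, $C\mathbf 1\equiv Cv\equiv0\pmod2$. So $h:=\frac12C\mathbf 1$ is integral. Write $(e_1+e_2)^T$ as a linear combination of the rows of $C$, and negate the rows that have negative coefficients, together with their entries of $h$. Then $Cx\le h$ implies $x_1+x_2\le1$.

Add variables $y_{j0},y_{j1}$ for $j=1,\dots,\ell$. For $\sigma\in\{0,1\}^\ell$, put $\rho_\sigma(y):=\sum_jy_{j\sigma_j}$. The system consists of the bounds $0$ and $1$ on all variables, together with

$$Cx\le h, \tag{3}$$

$$\rho_\sigma(y)\le\ell/2\qquad(\sigma\text{ falsifies }\varphi), \tag{4}$$

$$\rho_\sigma(y)+x_1+x_2\le\ell/2+1\qquad(\sigma\text{ satisfies }\varphi). \tag{5}$$

The inequalities tight at $\frac12\mathbf 1$ are exactly (3)–(5). The equations $Cx=h$ have no integer solution, so $\mu<\infty$.

*Separation and projection.* We can maximize $\rho_\sigma(y)$ one coordinate at a time, either over all $\sigma$ or over those that falsify a given clause. The second kind of maximization separates (4). For falsifying $\sigma$, the inequality in (5) follows from (3) and (4). So once (3) and (4) hold, the first kind of maximization separates (5).

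For the same reasons, $P$ is the projection of the following polyhedron. Keep the bounds and (3), and add variables $t_j\ge y_{j0},y_{j1}$. Require $\sum_jt_j+x_1+x_2\le\ell/2+1$. For each clause, with variable set $J$ and falsifying values $\tau_j$, require

$$\sum_{j\in J}y_{j\tau_j}+\sum_{j\notin J}t_j\le\ell/2 .$$

*Facets.* Starting from $\frac12\mathbf 1$, move $x$ slightly in the direction $-C^{-1}\mathbf 1$ and $y$ slightly in the direction $-\mathbf 1$. All inequalities become strict, so $P$ is full-dimensional.

The $y$-part of a row of (3)–(5) is either zero or some $\rho_\sigma$. Each $\rho_\sigma$ occurs once, and these are nonnegative vectors with pairwise incomparable supports. Hence no row of (4) or (5) is a nonnegative combination of the other rows. The same holds for the rows of (3), because $C$ is nonsingular. So all of (3)–(5) are irredundant near $\frac12\mathbf 1$, and they define facets of $P$.

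*The satisfiable case.* Let $\sigma$ satisfy $\varphi$. Obtain $\sigma'$, $\sigma''$ and $\sigma'''$ by flipping its first entry, its second entry, and both. These three assignments falsify $\varphi$, and $\rho_\sigma=\rho_{\sigma'}+\rho_{\sigma''}-\rho_{\sigma'''}$.

Consider (1) with $k=2$. The rows (4) give $\rho_\sigma(y)\equiv\ell/2$, and then (5) gives $x_1+x_2\equiv1$. But one row of (3) gives $x_1\equiv x_2$. So (1) is unsolvable and $\mu=2$.

*The unsatisfiable case.* Now there are no rows (5). Put $x:=\frac12(\mathbf 1-v)$, and let $y_{j0}=y_{j1}$ be $1$ for odd $j$ and $0$ for even $j$. This integer point satisfies (4) with equality, and

$$Cx=h-\tfrac12Cv\equiv h\pmod K.$$

So (1) is solvable modulo every power of two up to $K$. By Lemma 1, $\mu$ is a power of two. Hence $\mu>K$.

Finally, the number of variables is $n=\nu+O(\sqrt\nu)$. Therefore

$$\log_2K=\tfrac12n\log_2n-\tfrac52n-o(n),$$

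which exceeds $\log_2(\sqrt n/8)^n$ for large $\ell$. □

The same argument applies to (3) alone. For infinitely many $n$, this gives an explicit system with coefficients $0,\pm1$ and a half-integral vertex at which $\mu\ge(\sqrt n/8)^n$. The NP-hardness, on the other hand, cannot hold for explicit systems unless NP = coNP, because there MIN-MOD reduces to factoring.

Our bounds concern TT cuts only. They do not exclude a violated cut of small modulus that uses inequalities with positive slack. Other criteria for choosing among TT cuts are studied by Bockmayr and Eisenbrand [4] and by Aliev and Letchford [1]. A phenomenon related to Section 4 was found by Hörsch et al. [14]: one can optimize over the common bases of two matroids given by oracles, but finding a common basis of odd weight is hard.

## References

[1] I. Aliev, A.N. Letchford, Iterated Chvátal–Gomory cuts and the geometry of numbers, SIAM J. Optim. 24 (2014) 1294–1312.

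[2] N. Alon, V.H. Vũ, Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs, J. Combin. Theory Ser. A 79 (1997) 133–160.

[3] A. Atamtürk, V. Narayanan, Polymatroids and mean-risk minimization in discrete optimization, Oper. Res. Lett. 36 (2008) 618–622.

[4] A. Bockmayr, F. Eisenbrand, Cutting planes and the elementary closure in fixed dimension, Math. Oper. Res. 26 (2001) 304–312.

[5] S.C. Boyd, W.R. Pulleyblank, Optimizing over the subtour polytope of the travelling salesman problem, Math. Programming 49 (1991) 163–187.

[6] A. Caprara, M. Fischetti, $\{0,\frac12\}$-Chvátal–Gomory cuts, Math. Programming 74 (1996) 221–235.

[7] A. Caprara, M. Fischetti, A.N. Letchford, On the separation of maximally violated mod-$k$ cuts, Math. Programming 87 (2000) 37–56.

[8] J. Edmonds, Submodular functions, matroids, and certain polyhedra, in: Combinatorial Structures and Their Applications, Gordon and Breach, New York, 1970, pp. 69–87.

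[9] J. Edmonds, R. Giles, A min–max relation for submodular functions on graphs, Ann. Discrete Math. 1 (1977) 185–204.

[10] F. Eisenbrand, On the membership problem for the elementary closure of a polyhedron, Combinatorica 19 (1999) 297–300.

[11] M.R. Garey, D.S. Johnson, Computers and Intractability, Freeman, San Francisco, 1979.

[12] M. Grötschel, L. Lovász, A. Schrijver, Geometric Algorithms and Combinatorial Optimization, Springer, Berlin, 1988.

[13] J. Håstad, On the size of weights for threshold gates, SIAM J. Discrete Math. 7 (1994) 484–492.

[14] F. Hörsch, A. Imolay, R. Mizutani, T. Oki, T. Schwarcz, Problems on group-labeled matroid bases, in: Proceedings of ICALP 2024.

[15] L.C. Lau, R. Ravi, M. Singh, Iterative Methods in Combinatorial Optimization, Cambridge University Press, Cambridge, 2011.

[16] A.N. Letchford, Totally tight Chvátal–Gomory cuts, Oper. Res. Lett. 30 (2002) 71–73.

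[17] A.N. Letchford, S. Pokutta, A.S. Schulz, On the membership problem for the $\{0,1/2\}$-closure, Oper. Res. Lett. 39 (2011) 301–304.

[18] H. Nagamochi, K. Nishimura, T. Ibaraki, Computing all small cuts in an undirected network, SIAM J. Discrete Math. 10 (1997) 469–481.

[19] D. Pritchard, $k$-edge-connectivity: approximation and LP relaxation, in: Proceedings of WAOA 2010, Lecture Notes in Computer Science, Vol. 6534, Springer, Berlin, 2011, pp. 225–236.

[20] A. Schrijver, Theory of Linear and Integer Programming, Wiley, New York, 1986.
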